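# Overfitting Is Subadditive in Convex Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive model with interactions is a sum of many simple components. If each component ranges over a linear space, the degrees of freedom of the sum are at most the sum of the degrees of freedom, however the features depend on one another. We extend this rule to arbitrary convex components. In fixed-design regression with Gaussian noise, define the *overfit* of a model as the largest expected amount by which its training loss falls below that of the true regression function. We prove that the overfit of a sum of convex classes, or of convexly penalized components, is at most the sum of their overfits. The constant is one, the design is arbitrary, and orthogonal components give equality.

As a consequence, the in-sample risk of additive least squares is bounded, on every design, by the risks of the one-component problems integrated over smaller noise levels. The bound extends, with larger constants, to component selection under hierarchy constraints, and to soft trees through their convex hulls. We also prove a converse. For any convex class of centered functions of a discrete feature, the worst-design minimax risk per component is within an absolute constant of the overfit as the number of components grows. A special case of the main inequality is a metric analogue of the Gaussian correlation inequality.

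## 1 Introduction

Generalized additive models with pairwise interactions represent a regression function as

$$f(x)=\sum_j f_j(x_j)+\sum_{(j,k)}f_{j,k}(x_j,x_k). \tag{1}$$

They are interpretable because each shape function can be plotted. They are also expected to be statistically cheap: fitting $s$ components should cost about $s$ times as much as fitting one. This expectation underlies the old practice of adding up the degrees of freedom of the individual smoothers [6].

Justifying it is harder than it looks. Features are dependent, and interactions that share a feature are dependent by construction. Large fitted components can therefore cancel, so a small error in the sum does not force a small error in each term. Most analyses rule out cancellation by assuming independence, a bounded joint density or a compatibility condition.

Ibrahim, Afriat, Behdin and Mazumder [12] make no such assumption for their GRAND-SLAMIN models with soft trees. They cover each component separately, to an accuracy $2s$ times finer than the target. Their bounds then grow faster than $s$: as $s^{4/3}n^{-2/3}$ for main effects and roughly $s^{1.27}n^{-0.42}$ with interactions.

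This raises a question that is not specific to trees or to any smoothness class. *Can dependence make the components of an additive model overfit more together than they do separately?* For convex components and Gaussian noise, we show that it cannot.

**Contributions.** Our results concern squared loss on a fixed design.

1. We prove that the overfit is subadditive, with constant one, for all convex classes and all nonnegative convex penalties (Theorem 1). No symmetry, boundedness or entropy condition is needed.
2. We derive a sharp oracle inequality for additive least squares. It converts risk bounds for one convex component into risk bounds for the whole model on any design (Theorem 2).
3. We allow the components to be selected under any structural constraint (Theorem 3). This makes the bounds of [12] linear in $s$ and extends them to weak and strong hierarchy.
4. For convex classes of centered functions of a discrete feature, we show that no estimator improves the bound by more than an absolute constant on the worst design, as $s\to\infty$ (Theorem 4).

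Theorem 1 also has a geometric form. For a standard Gaussian vector $g$ and origin-symmetric closed convex sets $A$ and $B$,

$$\mathbb E\,\mathrm{dist}^2(g,A\cap B)\le \mathbb E\,\mathrm{dist}^2(g,A)+\mathbb E\,\mathrm{dist}^2(g,B). \tag{2}$$

## 2 Related Work

**Additive models with many components.** Rates linear in the number of components are known for kernel classes [19], trend filtering [23], classes with entropy bounds [25], and smooth components [4, 8]. All of these fast rates use conditions on the design. The closest design-free result we know is due to Suzuki [24], who treats a Bayesian estimator with Gaussian process priors and relies on their Hilbert structure. Bounds for general aggregated classes [2] combine separate covers of the constituents, as [12] does.

Table 1: Risk bounds for additive models with $s$ components.

| Paper | Components | Condition on dependence | Growth in $s$ |
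|---|---|---|---|
| [19] | kernel balls | product distribution | linear |
| [25] | entropy bound | compatibility | linear |
| [4, 8, 23] | smoothness classes | joint density bounds | linear |
| [24] | Gaussian process priors | none | linear |
| [12] | soft trees | none | superlinear |
| This paper | any convex classes or penalties | none | additive, constant one |

**Complexity of convex least squares.** The overfit is close to Chatterjee's localized Gaussian functional [7], to the statistical dimension of a cone [1], and to Stein's degrees of freedom [15]. Taking an exponential moment in place of the expectation gives the Wills functional studied by Mourtada [16]. For quadratic penalties, Theorem 1 reduces to Rotfel'd's inequality [21] that $\operatorname{tr}G(I+G)^{-1}$ is subadditive over positive semidefinite $G$. To our knowledge the general case is new.

**Gaussian correlation.** Royen's theorem [22] says that $-\log\mathbb P(g\in A)$ is subadditive under intersections of symmetric convex sets. Inequality (2) says the same of the mean squared distance, which remains finite for sets of measure zero. Our proof uses the covariance interpolation of Pitt [18] and Royen. It also uses a two-copy covariance identity [10], in the manner of Hu's inequality for convex functions [11]. The new ingredient is an inequality for oblique projections (Lemma A.1).

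## 3 Problem Formulation

### 3.1 Additive models with convex components

We observe $y=y^*+\sigma g\in\mathbb R^n$, where $y^*$ is arbitrary and $g\sim N(0,I_n)$. Functions are identified with their values at the $n$ design points. The norm $\|\cdot\|$ is Euclidean, so the mean squared error is $\|\cdot\|^2/n$.

A *penalty* is a convex function $\varphi:\mathbb R^n\to[0,\infty]$ that is finite somewhere. A nonempty convex set $K$ is identified with the penalty that is $0$ on $K$ and $\infty$ elsewhere. The additive fit solves

$$\min_{f_1,\dots,f_s}\ \Big\|y-\sum_j f_j\Big\|^2+\sum_j\varphi_j(f_j). \tag{3}$$

The penalty that this induces on the sum is the infimal convolution

$$(\varphi_1\square\cdots\square\varphi_s)(f)=\inf\Big\{\sum_j\varphi_j(f_j):\ \sum_jf_j=f\Big\}.$$

For sets, it is the Minkowski sum $K_1+\dots+K_s$. Let $\bar\varphi$ be its lower semicontinuous hull, and let $\hat f$ be the unique minimizer of $\|y-f\|^2+\bar\varphi(f)$. Whenever (3) has a solution, its components sum to $\hat f$.

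### 3.2 The overfit

**Definition.** The overfit of $\varphi$ at noise level $\sigma$ is

$$\mathcal D_\sigma(\varphi)=\sup_{\mu\in\mathbb R^n}\ \mathbb E\sup_{f}\Big\{2\sigma\langle g,f-\mu\rangle-\|f-\mu\|^2-\varphi(f)\Big\}. \tag{4}$$

For data $y=\mu+\sigma g$, the inner supremum equals $\|y-\mu\|^2$ minus the optimal penalized training loss. Passing to the lower semicontinuous hull does not change (4).

Let $K$ be closed and convex, with metric projection $\Pi_K$. Stein's degrees of freedom and the worst-case risk of least squares are

$$\mathrm{df}_K(\mu)=\sigma^{-1}\mathbb E\langle g,\Pi_K(\mu+\sigma g)\rangle,\qquad R_K(\tau)=\sup_{\mu\in K}\mathbb E\|\Pi_K(\mu+\tau g)-\mu\|^2 .$$

**Proposition 1.** *Let $K$ be closed and convex.*

*(1) $\mathcal D_\sigma(K)$ is nonnegative, increases with $K$, and is at most $2\sigma\,\mathbb E\sup_{f\in K}\langle g,f\rangle$. For a subspace it equals $\sigma^2\dim K$.*

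*(2) $\sup_\mu \mathrm{df}_K(\mu)\le\mathcal D_\sigma(K)/\sigma^2\le2\sup_\mu\mathrm{df}_K(\mu)$.*

*(3) $\mathcal D_\sigma(K)\le\sigma\int_0^\sigma R_K(\tau)\,\tau^{-2}\,d\tau$.*

## 4 Statistical Theory

**Main Results.** We begin with the inequality on which the others rest.

**Theorem 1.** *For any penalties $\varphi_1,\dots,\varphi_s$ on $\mathbb R^n$ and any $\sigma>0$,*

$$\mathcal D_\sigma(\varphi_1\square\cdots\square\varphi_s)\le\sum_{j=1}^s\mathcal D_\sigma(\varphi_j).$$

*In particular, $\mathcal D_\sigma(K_1+\dots+K_s)\le\sum_j\mathcal D_\sigma(K_j)$ for convex sets. Equality holds if the $K_j$ lie in mutually orthogonal subspaces.*

Suppose $K_j$ consists of centered functions of feature $j$. Then $\mathcal D_\sigma(K_j)$ depends only on the empirical distribution of that feature. If the features are pairwise independent in the sample, the $K_j$ are orthogonal. So an independent design, when one exists, has the largest overfit among all designs with the same marginals.

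By Proposition 1(2), Stein's degrees of freedom of the additive fit are at most $2\sum_j\sup_\mu\mathrm{df}_{K_j}(\mu)$, for every $y^*$.

Convexity cannot be dropped. On the real line, the lattices $L\mathbb Z$ and $\sqrt2L\mathbb Z$ have overfit tending to $0$ as $L\to\infty$, while their sum is dense and has overfit $\sigma^2$. The risk is not subadditive either. For $s\delta\le\sigma$, the interval $[-\delta,\delta]$ has risk of order $\delta^2$, and the sum of $s$ copies has risk of order $s^2\delta^2$.

**Corollary 1.** *For nonempty origin-symmetric closed convex sets $A_1,\dots,A_s\subseteq\mathbb R^n$,*

$$\mathbb E\,\mathrm{dist}^2\Big(g,\bigcap_jA_j\Big)\le\sum_j\mathbb E\,\mathrm{dist}^2(g,A_j).$$

We turn to prediction.

**Theorem 2.** *For every design and every $y^*$, the additive fit satisfies*

$$\mathbb E\|\hat f-y^*\|^2\le\inf_{f_1,\dots,f_s}\Big\{\Big\|\sum_jf_j-y^*\Big\|^2+\sum_j\varphi_j(f_j)\Big\}+\sum_j\mathcal D_\sigma(\varphi_j). \tag{5}$$

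*For closed convex sets $K_j$, it follows that*

$$\mathbb E\|\hat f-y^*\|^2\le\mathrm{dist}^2\Big(y^*,\sum_jK_j\Big)+\sum_j\sigma\int_0^\sigma\frac{R_{K_j}(\tau)}{\tau^2}\,d\tau . \tag{6}$$

*Both bounds also hold for independent mean-zero noise bounded by $b$ in absolute value, with $\sigma=b\sqrt{\pi/2}$.*

The last term of (6) involves only one-component problems. If $R_{K_j}(\tau)\le r_j(\tau/\sigma)^\gamma$ for all $\tau\le\sigma$ and some $\gamma>1$, this term is at most $(\gamma-1)^{-1}\sum_jr_j$. Hence parametric bounds add with factor $1$. Bounds of order $(\sigma^2/n)^{4/5}$ add with factor $5/3$, and bounds of order $(\sigma^2/n)^{2/3}$ add with factor $3$.

As an example, let the $j$-th main effect have total variation at most $V_j$. This class contains every ensemble of stumps whose jumps have total size at most $V_j$. For the total variation ball of radius $V$ in $\mathbb R^n$, it is known [9, Theorem 2.1] that

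$$R(\tau)\le C\big(n^{1/3}V^{2/3}\tau^{4/3}+\tau^2\log(en)\big).$$

After sorting by feature $j$, the set $K_j$ lies in such a ball. By (5) and Proposition 1, the excess mean squared error on every design is at most

$$3C\sum_j(\sigma^2V_j/n)^{2/3}+Cs\sigma^2\log(en)/n .$$

**Structural constraints.** Now let each candidate component $e$, a main effect or an interaction, have a convex class $K_e\ni0$. Let $\mathcal S$ be a finite family of admissible supports, such as all supports of size at most $s$ that obey weak or strong hierarchy. Put

$$\mathcal M=\bigcup_{S\in\mathcal S}\sum_{e\in S}K_e,\qquad D=\max_{S\in\mathcal S}\sum_{e\in S}\mathcal D_\sigma(K_e).$$

**Theorem 3.** *Fix $f^*\in\mathcal M$ and $u>0$. With probability at least $1-e^{-u}$, every $f\in\mathcal M$ with $\|y-f\|\le\|y-f^*\|$ satisfies*

$$\|f-y^*\|^2\le3\|f^*-y^*\|^2+32D+32\sigma^2(\log|\mathcal S|+u).$$

The theorem applies to least squares over any subset of $\mathcal M$ that contains $f^*$. It therefore covers nonconvex shape classes through any convex classes containing them.

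In the setting of [12], the design lies in the unit ball. Each soft tree is bounded by $A$ and is $A$-Lipschitz, where $A$ is the constant of their Theorem 1; see (C.4) and (C.9) there.

**Corollary 2.** *Suppose the design lies in the unit ball of $\mathbb R^p$. Let $K_e$ be the $A$-Lipschitz functions of $x_e$ bounded by $A$. Let every support in $\mathcal S$ have at most $s$ components, each involving at most $t\in\{1,2\}$ features. On the event of Theorem 3, every such $f$ satisfies*

$$\frac{\|f-y^*\|^2}n\le\frac{3\|f^*-y^*\|^2}n+C\Big(s\,\rho_t+\frac{\sigma^2(s\log(ep)+u)}n\Big),$$

*where $\rho_1=(\sigma^2A/n)^{2/3}$, $\rho_2=\sigma A\sqrt{\log(en)/n}$, and $C$ is an absolute constant.*

**A converse.** Consider features with $q$ levels. Let $K\subseteq\mathbb R^q$ be a closed convex class of functions whose $q$ values sum to zero. Call a feature $x\in[q]^n$ *balanced* if it takes each value $n/q$ times. It defines an isometry $U_x:\mathbb R^q\to\mathbb R^n$ by

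$$(U_xf)_i=\sqrt{q/n}\,f(x_i).$$

This scaling keeps the one-feature problem the same for all $n$. Define the worst-design minimax risk

$$M_s(K)=\sup_{n,\;x^1,\dots,x^s}\ \inf_{\tilde f}\ \sup_{y^*\in\sum_jU_{x^j}K}\mathbb E\|\tilde f(y)-y^*\|^2,$$

where the $x^j$ are balanced and $\tilde f$ ranges over all estimators.

**Theorem 4.** *For every such $K$, we have $M_s(K)\le s\,\mathcal D_\sigma(K)$ for all $s$, and*

$$\liminf_{s\to\infty}\frac{M_s(K)}s\ge\frac{\mathcal D_\sigma(K)}{128}.$$

Thus, up to an absolute constant, the overfit is the price of one component in a large model with unrestricted dependence. In this limit least squares is minimax rate optimal over worst-case designs, even when it is suboptimal for $K$ alone.

**Discussion of previous work.** Corollary 2 replaces the factor $s^{4/3}$ of [12] by $s$, and $s^{1.27}n^{-0.42}$ by $s\sqrt{\log n/n}$. It also covers hierarchy, which the theory in [12] leaves aside. Like that theory, it uses only the boundedness and Lipschitz continuity of the trees. We do not claim that it is optimal for trees of a fixed depth.

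## 5 Conclusion

For convex components and Gaussian noise, overfitting is subadditive whatever the dependence between the features. Bounding the in-sample risk of an additive model therefore reduces to studying its components one at a time, with a logarithmic term for selection.

Our bounds concern the fitted sum at the design points. Recovering individual components still requires identifiability conditions. Theorem 3 also does not say how to find a hierarchical model with small training loss.

## References

[1] D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[2] I. Attias and A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763.

[3] P. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.*, 2018.

[4] S. Bhattacharya, J. Fan and D. Mukherjee. Deep neural networks for nonparametric interaction models with diverging dimension. arXiv:2302.05851.

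[5] S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.*, 2021.

[6] A. Buja, T. Hastie and R. Tibshirani. Linear smoothers and additive models. *Ann. Statist.*, 1989.

[7] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.

[8] B. Ferrere, F. Gamboa and J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

[9] A. Guntuboyina, D. Lieu, S. Chatterjee and B. Sen. Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.*, 2020.

[10] C. Houdré, V. Pérez-Abreu and D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.*, 1998.

[11] Y. Hu. Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities. *J. Theoret. Probab.*, 1997.

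[12] S. Ibrahim, G. I. Afriat, K. Behdin and R. Mazumder. GRAND-SLAMIN' interpretable additive modeling with structural constraints. *NeurIPS*, 2023.

[13] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[14] F. Kittaneh. On Lipschitz functions of normal operators. *Proc. Amer. Math. Soc.*, 1985.

[15] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.

[16] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. Preprint, 2023.

[17] R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. Preprint, 2026.

[18] L. Pitt. A Gaussian correlation inequality for symmetric convex sets. *Ann. Probab.*, 1977.

[19] G. Raskutti, M. Wainwright and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *JMLR*, 2012.

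[20] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[21] S. Yu. Rotfel'd. The singular numbers of the sum of completely continuous operators. *Topics in Mathematical Physics* 3, 1969.

[22] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 2014.

[23] V. Sadhanala and R. J. Tibshirani. Additive models with trend filtering. *Ann. Statist.*, 2019.

[24] T. Suzuki. PAC-Bayesian bound for Gaussian process regression and multiple kernel additive model. *COLT*, 2012.

[25] Z. Tan and C.-H. Zhang. Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.*, 2019.

---

# Supplementary Material

## A Proofs of Main Results

### A.1 Preliminaries

Matrices carry the Frobenius inner product $\langle X,Y\rangle=\operatorname{tr}X^\top Y$ and the norm $\|\cdot\|_F$. For a $2n\times2n$ matrix $X$, we write $X_{12}$ for its upper right $n\times n$ block. We use three standard facts.

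**Interpolation.** Let $Z_t\sim N(0,\Sigma_t)$, with $\Sigma_t$ positive definite and smooth in $t$. If $v$ is $C^2$ with bounded Hessian, then

$$\tfrac{d}{dt}\,\mathbb E\,v(Z_t)=\tfrac12\,\mathbb E\operatorname{tr}\big(\dot\Sigma_t\nabla^2v(Z_t)\big). \tag{A.1}$$

**Covariance identity** [10]. Let $Z,\tilde Z\sim N(0,\Sigma)$ be independent, and put $Z^\rho=\rho Z+\sqrt{1-\rho^2}\,\tilde Z$. If $x$ is a $C^1$ map with bounded Jacobian $J$, then

$$\operatorname{Cov}(x(Z))=\int_0^1\mathbb E\big[J(Z)\,\Sigma\,J(Z^\rho)^\top\big]\,d\rho. \tag{A.2}$$

**Lipschitz functions of matrices** [14]. If $B,B'$ are symmetric and $\chi$ is $1$-Lipschitz, then

$$\|\chi(B)-\chi(B')\|_F\le\|B-B'\|_F. \tag{A.3}$$

Indeed, in terms of eigenpairs $(b_i,u_i)$ and $(b_j',u_j')$, the squared left side is $\sum_{i,j}(\chi(b_i)-\chi(b'_j))^2\langle u_i,u'_j\rangle^2$.

**Proof of Proposition 1.** The term $\langle g,\mu\rangle$ in (4) has mean zero. Replacing $\mu$ by $\Pi_K\mu$ does not increase $\|f-\mu\|$ for any $f\in K$. So the supremum in (4) may be restricted to $\mu\in K$, and part (1) follows from the definition.

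For part (2), let $F=\Pi_K(\mu+\sigma g)$. The expectation in (4) equals $2\sigma^2\mathrm{df}_K(\mu)-\mathbb E\|F-\mu\|^2$, which gives the upper bound. The Jacobian $J$ of $\Pi_K$ is almost everywhere symmetric, with $0\preceq J\preceq I$. The Gaussian Poincaré inequality and Stein's identity give

$$\mathbb E\|F-\mathbb EF\|^2\le\sigma^2\,\mathbb E\operatorname{tr}J^2\le\sigma^2\,\mathbb E\operatorname{tr}J=\sigma^2\mathrm{df}_K(\mu). \tag{A.4}$$

Taking the center $\mathbb EF$ and the point $f=F$ in (4) gives the lower bound.

For part (3), fix $\mu\in K$. Let $G(\tau)$ be the expectation in (4) at noise level $\tau$, and let $r(\tau)$ be the risk of least squares at $\mu$. By the envelope theorem, $G'(\tau)=2\,\mathbb E\langle g,\Pi_K(\mu+\tau g)\rangle$. Hence $G=\tau G'-r$, that is, $(G/\tau)'=r/\tau^2$. Since $0\le G(\tau)\le n\tau^2$, integration gives

$$G(\sigma)=\sigma\int_0^\sigma r(\tau)\,\tau^{-2}\,d\tau .$$

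Now use $r\le R_K$. Identities of this kind are used in [17] to decompose the Gaussian width. ∎

### A.2 Technical Lemmas

Call $(Q_1,Q_2)$ a *split projection* if $Q_i^2=Q_i$, $Q_1Q_2=Q_2Q_1=0$, and $Q_1+Q_2$ is symmetric. Such a pair maps the data to the two components of a linear least squares fit.

**Lemma A.1.** *Any two split projections on the same space satisfy*

$$\langle Q_1-Q_1',\,Q_2-Q_2'\rangle\le0.$$

*Proof.* Put $P=Q_1+Q_2$ and $T=Q_1-Q_2$. Then $P$ is an orthogonal projection, $T=PTP$ and $T^2=P$. Write $T=B+N$, with $B$ symmetric and $N$ antisymmetric. The symmetric part of $T^2=P$ reads $B^2+N^2=P$. Therefore

$$B^2=P+N^\top N\succeq P,\qquad B=PBP.$$

So $B$ vanishes on the kernel of $P$, and its eigenvalues on the range of $P$ have modulus at least one. It follows that $P=\chi(B)$, where $\chi(u)=\min(|u|,1)$. The same holds for the primed pair. By (A.3),

$$\|P-P'\|_F\le\|B-B'\|_F\le\|T-T'\|_F .$$

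Finally, $4\langle Q_1-Q_1',Q_2-Q_2'\rangle=\|P-P'\|_F^2-\|T-T'\|_F^2$. ∎

From now on, let

$$\Sigma_t=\begin{pmatrix}I_n&tI_n\\ tI_n&I_n\end{pmatrix}.$$

**Lemma A.2.** *Let $0<t<1$. Let $H$ and $H'$ be positive semidefinite and block diagonal, with $n\times n$ blocks. Put $J=(\Sigma_t+H)^{-1}$ and $J'=(\Sigma_t+H')^{-1}$. Then*

$$\operatorname{tr}\,(J+J'-J\Sigma_tJ'-J'\Sigma_tJ)_{12}\le0 .$$

*Proof.* Define the $6n\times2n$ matrices

$$X=\begin{pmatrix}\Sigma_t^{1/2}\\H^{1/2}\\0\end{pmatrix},\qquad X'=\begin{pmatrix}\Sigma_t^{1/2}\\0\\H'^{1/2}\end{pmatrix}.$$

They satisfy $X^\top X=J^{-1}$, $X'^\top X'=J'^{-1}$ and $X^\top X'=\Sigma_t$. Let $E_1,E_2$ be the coordinate projections of $\mathbb R^{2n}$ onto its two blocks. Set

$$Q_i=XE_iJX^\top,\qquad Q_i'=X'E_iJ'X'^\top .$$

Since $JX^\top X=I$ and $J'X'^\top X'=I$, both pairs are split projections.

Because $H$ and $H'$ are block diagonal, each of $X^\top X$, $X'^\top X'$ and $X^\top X'$ has upper right block $tI_n$. Cyclicity of the trace now gives

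$$\langle Q_1,Q_2\rangle=\operatorname{tr}\big(E_1X^\top XE_2\,J\big)=t\operatorname{tr}J_{12},$$

$$\langle Q_1,Q_2'\rangle=\operatorname{tr}\big(E_1\Sigma_tE_2\,J'\Sigma_tJ\big)=t\operatorname{tr}(J\Sigma_tJ')_{12}.$$

The same formulas hold with the two pairs exchanged. So $t$ times the trace in the statement equals $\langle Q_1-Q_1',Q_2-Q_2'\rangle$, and Lemma A.1 applies. ∎

**Lemma A.3.** *It suffices to prove the inequality of Theorem 1 for $s=2$, $\sigma=1$ and smooth penalties satisfying $\varphi_j\ge\eta\|\cdot\|^2$ and $2\eta I\preceq\nabla^2\varphi_j\preceq LI$, for some $\eta,L>0$.*

*Proof.* An infimal convolution of penalties is a penalty, so induction reduces the claim to $s=2$. Rescaling gives $\sigma=1$, and we drop the subscript. We then enlarge the admissible class in three steps.

(i) Let the $\varphi_j$ be smooth with bounded Hessians. Adding $\eta\|\cdot\|^2$ to each does not increase $\mathcal D(\varphi_j)$. For each fixed $\mu$, the expectation in (4) for the modified convolution increases to that for $\varphi_1\square\varphi_2$ as $\eta\downarrow0$, by monotone convergence. So the inequality passes to the limit.

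(ii) Let the $\varphi_j$ have Lipschitz gradients. Convolution with a narrow Gaussian density approximates them uniformly by penalties of type (i). Both sides of the inequality are continuous under uniform convergence.

(iii) Let the $\varphi_j$ be arbitrary. The Moreau envelope $\varphi^\epsilon=\varphi\,\square\,(\|\cdot\|^2/\epsilon)$ is of type (ii), and $\varphi^\epsilon\le\varphi$. Hence

$$\mathcal D(\varphi_1\square\varphi_2)\le\mathcal D(\varphi_1^\epsilon\square\varphi_2^\epsilon)\le\mathcal D(\varphi_1^\epsilon)+\mathcal D(\varphi_2^\epsilon).$$

Since $\min_h\{\|r-h\|^2+\|h\|^2/\epsilon\}=\|r\|^2/(1+\epsilon)$ and $\varphi\ge0$,

$$n-\mathcal D(\varphi^\epsilon)=\inf_\mu\mathbb E\inf_f\Big\{\frac{\|g+\mu-f\|^2}{1+\epsilon}+\varphi(f)\Big\}\ge\frac{n-\mathcal D(\varphi)}{1+\epsilon}.$$

Thus $\limsup_{\epsilon\to0}\mathcal D(\varphi^\epsilon)\le\mathcal D(\varphi)$, which completes the reduction. ∎

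### A.3 Proof of Theorem 1

Take $\varphi_1,\varphi_2$ as in Lemma A.3.

**Step 1: interpolation.** Write $\Phi(x)=\varphi_1(x_1)+\varphi_2(x_2)$ for $x=(x_1,x_2)\in\mathbb R^{2n}$. For $t\in[0,1]$ and $m,z\in\mathbb R^{2n}$, define

$$v(t,m,z)=\max_x\big\{2\langle z,x\rangle-x^\top\Sigma_tx-\Phi(m+x)\big\},\qquad V(t,m)=\mathbb E\,v(t,m,Z_t),$$

where $Z_t\sim N(0,\Sigma_t)$.

At $t=0$ the problem separates into its two blocks. At $t=1$ we have $Z_1=(g,g)$ and $x^\top\Sigma_1x=\|x_1+x_2\|^2$. Therefore

$$\sup_mV(0,m)=\mathcal D(\varphi_1)+\mathcal D(\varphi_2),\qquad\sup_mV(1,m)=\mathcal D(\varphi_1\square\varphi_2). \tag{A.5}$$

**Step 2: derivatives.** The maximizer $x=x(t,m,z)$ is the unique solution of

$$z=\Sigma_tx+\tfrac12\nabla\Phi(m+x).$$

It is smooth by the implicit function theorem. Its Jacobian in $z$ is

$$J=(\Sigma_t+H)^{-1},\qquad H=\tfrac12\nabla^2\Phi(m+x).$$

The matrix $H$ is block diagonal, and $\|J\|_{\rm op}\le1/\eta$. In particular $x$ grows at most linearly in $z$, which justifies differentiating under the expectation. The envelope theorem gives

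$$\nabla_zv=2x,\qquad\partial_tv=-2\langle x_1,x_2\rangle,\qquad\nabla_mv=2(\Sigma_tx-z).$$

Combining these with (A.1), we obtain for $t<1$

$$\partial_tV=2\,\mathbb E\operatorname{tr}J_{12}-2\,\mathbb E\langle x_1,x_2\rangle,\qquad\nabla_mV=2\Sigma_t\,\mathbb Ex . \tag{A.6}$$

**Step 3: the sign at an optimal center.** Fix $t_0<1$. For $t\le t_0$ we have $\Sigma_t\succeq(1-t_0)I$ and

$$2\langle z,x\rangle\le\tfrac12x^\top\Sigma_tx+2z^\top\Sigma_t^{-1}z.$$

Together with $\Phi\ge\eta\|\cdot\|^2$, this gives $V(t,m)\le4n-c\|m\|^2$ for some $c=c(t_0,\eta)>0$. So $V(t,\cdot)$ has a maximizer $m_t$, and these maximizers stay in a compact set.

By (A.6), $\mathbb Ex=0$ at $m=m_t$. Hence $\mathbb E\langle x_1,x_2\rangle=\operatorname{tr}\operatorname{Cov}(x)_{12}$. Apply (A.2), writing $J$ and $J'$ for the Jacobians at $Z_t$ and $Z_t^\rho$. Since the pair $(Z_t,Z_t^\rho)$ is exchangeable,

$$\partial_tV(t,m_t)=\int_0^1\mathbb E\operatorname{tr}\,(J+J'-J\Sigma_tJ'-J'\Sigma_tJ)_{12}\,d\rho .$$

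By Lemma A.2, this is nonpositive for $0<t\le t_0$.

**Step 4: conclusion.** The function $W(t)=\max_mV(t,m)$ is Lipschitz on $[0,t_0]$, because $V$ is $C^1$ and the maximizers stay in a compact set. Let $t$ be an interior point at which $W$ is differentiable. The nonnegative function $W-V(\cdot,m_t)$ vanishes at $t$, so $W'(t)=\partial_tV(t,m_t)\le0$.

Thus $V(t,m)\le W(0)$ for all $m$ and all $t<1$. By continuity the same holds at $t=1$, and (A.5) gives the inequality.

If the $K_j$ lie in mutually orthogonal subspaces, both suprema in (4) separate over those subspaces. This gives equality. ∎

**Proof of Corollary 1.** Let $h_A$ denote the support function of $A$, and take $\varphi_j=2h_{A_j}$. The lower semicontinuous hull of their infimal convolution is $2h_{\cap_j A_j}$ [20, Corollary 16.4.1].

The expectation in (4) is concave in $\mu$, because the expression in braces is jointly concave in $(f,\mu)$. For an even penalty it is also even in $\mu$, so it is largest at $\mu=0$. Finally,

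$$\sup_f\big\{2\langle g,f\rangle-\|f\|^2-2h_A(f)\big\}=\mathrm{dist}^2(g,A).$$

Now apply Theorem 1 with $\sigma=1$. ∎

### A.4 Proof of Theorem 2

The first step is the usual strong convexity argument; see, for example, [3]. Write $\xi=y-y^*$ and fix $f=\sum_jf_j$. Since $\hat f$ is the minimizer,

$$\|y-\hat f\|^2+\bar\varphi(\hat f)+\|\hat f-f\|^2\le\|y-f\|^2+\bar\varphi(f).$$

Expanding the squares gives

$$\|\hat f-y^*\|^2\le\|f-y^*\|^2+\sum_j\varphi_j(f_j)+\sup_h\big\{2\langle\xi,h-f\rangle-\|h-f\|^2-\bar\varphi(h)\big\}.$$

For $\xi=\sigma g$, the last term has expectation at most $\mathcal D_\sigma(\bar\varphi)$. Theorem 1 then gives (5), and Proposition 1(3) gives (6).

For bounded noise, note that the last term is convex in $\xi$. A mean-zero variable in $[-b,b]$ is a conditional expectation of a symmetric $\pm b$ variable. The latter is a conditional expectation of $b\sqrt{\pi/2}\,g_i$, namely given the sign of $g_i$. Jensen's inequality therefore reduces this case to the Gaussian one. ∎

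### A.5 Proof of Theorem 3

Let $S^*\in\mathcal S$ be a support for $f^*$. For $S\in\mathcal S$, let $C_S$ be the closure of $\sum_{e\in S\cup S^*}K_e-f^*$. This set is convex and contains $0$. With $\xi=\sigma g$, put

$$Y_S=\sup_{h\in C_S}\big\{2\langle\xi,h\rangle-\|h\|^2\big\}.$$

By Theorem 1, $\mathbb EY_S\le2D$.

The maximizer $h=\Pi_{C_S}\xi$ satisfies $\langle\xi-h,h\rangle\ge0$, so $Y_S\ge\|h\|^2$. Since $\nabla_\xi Y_S=2h$, the function $\sqrt{Y_S}$ is $1$-Lipschitz in $\xi$. By Gaussian concentration and a union bound, with probability at least $1-e^{-u}$,

$$Y:=\max_SY_S\le4D+4\sigma^2(\log|\mathcal S|+u).$$

Now let $f$ have support $S$, and put $h=f-f^*$. Every $K_e$ contains $0$, so $h\in C_S$ and hence $h/4\in C_S$. This gives $2\langle\xi,h\rangle\le4Y+\|h\|^2/4$. If $\|y-f\|\le\|y-f^*\|$, then

$$\|f-y^*\|^2\le\|f^*-y^*\|^2+2\langle\xi,h\rangle\le\tfrac32\|f^*-y^*\|^2+\tfrac12\|f-y^*\|^2+4Y.$$

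Rearranging proves the theorem. ∎

**Proof of Corollary 2.** We have $\log|\mathcal S|\le Cs\log(ep)$, so it remains to bound $\mathcal D_\sigma(K_e)$. We use the Fourier method of [5].

Extend $f\in K_e$ to $[-1,1]^t$ with the same bounds, and then periodically by reflection. By Parseval's identity, its Fourier coefficients satisfy $\sum_\omega(1+|\omega|^2)|c_\omega|^2\le CA^2$. Let $f_\Omega$ be the part of $f$ with frequencies in a symmetric set $\Omega$. By Cauchy–Schwarz,

$$\mathbb E\sup_f\langle g,f_\Omega\rangle\le CA\Big(n\sum_{\omega\in\Omega}\frac1{1+|\omega|^2}\Big)^{1/2}. \tag{A.7}$$

For $t=1$, the frequencies $|\omega|<m$ span a space of dimension less than $2m$. Apply (A.7) to the remaining frequencies. Theorem 1 and Proposition 1(1) give

$$\mathcal D_\sigma(K_e)\le2m\sigma^2+C\sigma A\sqrt{n/m}.$$

The choice $m=\lceil(A\sqrt n/\sigma)^{2/3}\rceil$ yields $\mathcal D_\sigma(K_e)\le C(\sigma^2+n\rho_1)$.

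For $t=2$, convolve $f$ with a Jackson kernel of degree of order $\sqrt n$. This changes $f$ by at most $CA/\sqrt n$ uniformly, which contributes at most $CA\sqrt n$ to the Gaussian width. It does not increase any $|c_\omega|$. By (A.7), the smoothed functions have width at most $CA\sqrt{n\log(en)}$. Proposition 1(1) then gives $\mathcal D_\sigma(K_e)\le Cn\rho_2$. ∎

### A.6 Proof of Theorem 4

Isometric embeddings preserve the overfit, so the upper bound follows from (5).

For the lower bound, rescale so that $\sigma=1$, and assume $\mathcal D(K)>0$. Fix $\mu$ with $a=\mathrm{df}_K(\mu)>0$. By Proposition 1(2), it suffices to show that $\liminf_s M_s(K)/s\ge a/64$.

**Step 1: a random design and a prior.** For $z$ standard normal in $\mathbb R^q$, put

$$\bar f=\mathbb E\,\Pi_K(\mu+z)\in K,\qquad F(z)=\Pi_K(\mu+z)-\bar f .$$

Then $\mathbb E\langle z,F(z)\rangle=a$, and $\mathbb E\|F(z)\|^2\le a$ by (A.4).

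Let $n$ be the least multiple of $q$ that is at least $sa$. Draw $s$ independent, uniformly distributed balanced features, with isometries $U_1,\dots,U_s$. For an independent $\zeta\sim N(0,I_n)$, set

$$h=\sum_jU_jF(U_j^\top\zeta),\qquad y^*=\sum_jU_j\bar f+h/4 .$$

By convexity, $y^*\in\sum_jU_jK$. Given the design, each $U_j^\top\zeta$ is standard normal. Hence $\mathbb Eh=0$ and $\mathbb E\langle\zeta,h\rangle=sa$.

**Step 2: the second moment of $h$.** Let $P$ be the orthogonal projection of $\mathbb R^q$ onto the vectors with sum zero. The map $F$ depends only on $Pz$ and takes values in the range of $P$. Write

$$F(z)=\bar Jz+F_2(z).$$

Here $\bar J=\mathbb E\nabla F=P\bar JP$ is symmetric with trace $a$, and $F_2$ contains only Hermite terms of degree at least two.

Fix two of the isometries, $U$ and $U'$. The vectors $z=PU^\top\zeta$ and $z'=PU'^\top\zeta$ have cross-covariance $\Gamma=PU^\top U'P$. Conditioning on $z$ maps the degree-$r$ Hermite space of $z'$ into that of $z$, with norm at most $\|\Gamma\|_{\rm op}^r$ [13, Chapter 4]. Therefore

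$$\mathbb E_\zeta\big[F(z)^\top\Gamma F(z')\big]\le\operatorname{tr}\big(U\bar JU^\top\,U'\bar JU'^\top\big)+a\|\Gamma\|_{\rm op}^3 .$$

The matrix $\mathbb E[U\bar JU^\top]$ is invariant under permutations of the $n$ observations, annihilates constants, and has trace $a$. It therefore equals $a/(n-1)$ times the centering projection. By independence of $U$ and $U'$, the first term has mean $a^2/(n-1)$.

Each entry of $\Gamma$ is $q/n$ times a centered hypergeometric variable. By Hoeffding's inequality, $\mathbb E\|\Gamma\|^3_{\rm op}=O(n^{-3/2})$ for fixed $q$. Summing over pairs of features,

$$\mathbb E\|h\|^2\le sa+\frac{s^2a^2}{n-1}+O(s^2n^{-3/2})=(2+o(1))\,sa . \tag{A.8}$$

**Step 3: the Bayes risk.** Let $\hat h$ and $\hat\zeta$ be the conditional means of $h$ and $\zeta$ given $y$ and the design. The Bayes risk, averaged over designs, is $r=\mathbb E\|h-\hat h\|^2/16$.

Given the design, the mutual information between $\zeta$ and $y$ is at most $\frac12\mathbb E\|h/4\|^2$. Also, any distribution $\nu$ with mean $w$ satisfies $\|w\|^2\le2\,\mathrm{KL}(\nu\,\|\,N(0,I_n))$. Applying this to the posterior of $\zeta$ gives $\mathbb E\|\hat\zeta\|^2\le\mathbb E\|h\|^2/16$. Hence

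$$\mathbb E\langle\zeta,\hat h\rangle=\mathbb E\langle\hat\zeta,\hat h\rangle\le\tfrac14\,\mathbb E\|h\|^2 .$$

By Cauchy–Schwarz and (A.8),

$$\sqrt{nr}\ \ge\ \tfrac14\,\mathbb E\langle\zeta,h-\hat h\rangle\ \ge\ \frac{sa}4-\frac{\mathbb E\|h\|^2}{16}\ \ge\ \Big(\frac18-o(1)\Big)sa .$$

Since $n=(1+o(1))\,sa$, we get $r\ge(1/64-o(1))\,sa$. Some design has Bayes risk at least $r$, and its minimax risk is at least as large. ∎
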